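# RECONSTRUCTING POLYNOMIALS WITH QUERIES: BELOW THE SQUARE ROOT

Claude

*Autonomous unpublished manuscript*

**Abstract.** A black box computes a function $f:F^n\to F$ over a field of size $q$, and we want the degree $d$ polynomials that agree with it on a $\delta$ fraction of the inputs. The task is meaningful once $\delta>d/q$, but for growing $d$ the published algorithms that run in time polynomial in $n$ and $q$ stop at $\delta\approx\sqrt{d/q}$. We prove two theorems about the range in between. Both hold over every finite field and allow $\delta$ to be polynomially small.

First, for worst-case noise the number of variables is irrelevant. For every $\alpha>0$ and $\delta\ge(d/q)^{1-\alpha}$, with $d/q$ bounded away from $1$, a polynomial-time algorithm for the univariate problem gives one for the $n$-variate problem at essentially the same agreement. The main step is a bound on the number of solutions that does not depend on $n$. It comes from a higher-order form of the Johnson argument.

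Second, suppose that an adversary chooses the corrupted inputs but the values there are random. Then, given sufficiently many variables, the polynomial can be reconstructed in polynomial time from agreement $(d/q)^{1-\alpha}$. Except for very small degrees, the optimal threshold $(1+\epsilon)d/q$ is reached in quasi-polynomial time.

**Key words.** Polynomial reconstruction, Reed-Muller codes, local list decoding, semi-random noise.

**AMS subject classifications.** 68Q25, 94B35

## 1. Introduction.

Goldreich, Rubinfeld and Sudan [10] studied the following problem over $F=\mathrm{GF}(q)$.

**Given:** Query access to $f:F^n\to F$, a degree $1\le d<q$, and an agreement $\delta$.

**Output:** The polynomials of total degree at most $d$ that equal $f$ on at least a $\delta$ fraction of $F^n$.

Write $\rho=d/q$. They solved the problem for $\delta=\Omega(\sqrt\rho)$, with emphasis on very small $\delta$, and they gave two reasons to regard $\rho$ as the real threshold. Just below $\rho$, the number of solutions can be exponential in $n$ [10, Proposition 4.8]. And if $f$ equals a polynomial on an arbitrary set of density about $2\rho$ and is random elsewhere, that polynomial is typically the only solution [10, Theorem 5.1].

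This leaves two questions about $\rho\ll\delta\ll\sqrt\rho$. Does a large number of variables create any difficulty that is absent for one variable? Can the unique solution in the random case be found efficiently? For $\delta\ge\rho^{1-\alpha}$, we answer no to the first and yes to the second.

Since a polynomial may have exponentially many coefficients, we ask for an *implicit* solution [10, Section 1.4]. With probability $2/3$, the algorithm must output a list of randomized oracle machines such that each solution $P$ is computed by one of them. That is, for every $x$, the machine returns $P(x)$ with probability $2/3$. Time bounds apply to the algorithm and to each machine.

**1.1. Our Results.** Let $\alpha,\epsilon>0$ be constants, and let $\delta\ge(1+\epsilon)\rho$.

- *A reduction to one variable* (Theorem 3.3). Let $d\le q^{1-\alpha}$ and $\delta\ge\rho^{1-\alpha}$. If the univariate problem at agreement $\delta$ can be solved in time $\mathrm{poly}(q)$, then the $n$-variate problem at agreement $(1+\epsilon)\delta$ can be solved in time $n\cdot\mathrm{poly}(q)$. For larger $d$, the same holds with the univariate problem taken over $\mathrm{GF}(q^2)$, at the same $\rho$ and $\delta$.
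- *A bound on the number of solutions* (Theorem 4.1). Let $N_n(\delta)$ be the largest possible number of solutions in $n$ variables. Then, for all $n$,
$$N_n(\delta)\le\big(2N_k((1-\epsilon)\delta)\big)^C.$$
Here $k$ and $C$ are constants if $\delta\ge\rho^{1-\alpha}$, and are polynomial in $\log(2/\rho)$ in general.
- *An algorithm for the random case* (Theorem 5.1). Let $f$ equal $P$ on an arbitrary set of density $\delta$ and be random elsewhere. If $\delta\ge\rho^{1-\alpha}$ and $n,q$ exceed a constant, we compute $P$ in time $n\cdot\mathrm{poly}(q)$. If $n$ and $d$ exceed a fixed polynomial in $\log(2/\delta)$, we handle every $\delta\ge(1+\epsilon)\rho$ in time $n\cdot q^{\mathrm{poly}\log(2/\delta)}$. The algorithm also tolerates a nearly optimal amount of additional worst-case noise.

*Additional Remarks:*

1. We do not give a worst-case polynomial-time algorithm for $\delta=\rho^{1/2+c}$ with $\rho$ polynomially small. In characteristic $2$ there is none in general, because the output can be superpolynomial [3]. Over prime fields the question remains open, and Theorem 3.3 shows that it is a question about one variable. There we obtain agreement $\epsilon\sqrt\rho$ for every $\epsilon>0$ (Theorem 6.1).
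2. The threshold $\rho$ is optimal in the random case too, since the uncorrupted set may consist of $d$ parallel hyperplanes.
3. The exponents depend on $\alpha$ and $\epsilon$ and have not been optimized.

**1.2. A Coding Theory Perspective.** Implicit reconstruction is local list decoding of the Reed-Muller code of relative distance $1-\rho$, and $\sqrt\rho$ is the Johnson bound. Pellikaan and Wu [21] decode this code by embedding it in a Reed-Solomon code of length $q^n$. Our reduction needs only the Reed-Solomon code of length $q$ or $q^2$, and it produces a local decoder. Our random-case algorithm locally converts random errors into erasures, even when they occupy all but a $\rho^{1-\alpha}$ fraction of the positions.

**1.3. Related Previous Work.**

*Local decoding:* Arora and Sudan [2] and Sudan, Trevisan and Vadhan [25] reduced implicit reconstruction to univariate decoding [24, 14]. The latter reached $\delta=O(\sqrt\rho)$, and later refinements approach the Johnson bound (see [13]). These reductions rely on the short lists that the Johnson bound provides. Lemma 3.1 is the method of [25] with a subspace as advice. Lemma 3.2 follows the decoding of tensor codes in [11].

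*Fixed degree:* Gopalan, Klivans and Zuckerman [12] and Bhowmick and Lovett [4] bound the number of solutions, independently of $n$, up to the minimum distance. Their bounds are for fixed $d$, whereas here $d$ may be a power of $q$.

*One variable:* Brakensiek, Chen, Putterman, Zhang and Zheng [6] recently decoded Reed-Solomon codes over prime fields up to capacity (see also [15, 16]). Their theorem is for constant $\rho$, and Section 6 uses their method. Lower bounds on list size appear in [3, 1].

*Random values:* The space of polynomials in Section 5 is the kind used for multivariate interpolation by Sudan [24] and Wasserman [26]. Interpolating and factoring does not suffice for us, because the adversary can place all correct points on a hypersurface of low degree. Linear dependencies were used to locate random errors in [7, 22]. Mixed random and worst-case errors were studied in [5] for interleaved, folded and multiplicity codes.

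**1.4. Rest of this paper.** Section 2 describes the ideas. Section 3 gives the reduction, assuming the counting bound of Section 4. Section 5 treats the random case and can be read on its own. Section 6 applies the reduction to prime fields.

*Notations:* Unless stated otherwise, a polynomial has degree at most $d$. The set of solutions is $\mathcal L(f,\delta)$, and $\mathrm{dens}$ denotes density. Hyperplanes are affine. Implied constants may depend on the fixed parameters $\alpha,\epsilon,\theta\in(0,1)$ and $c$. Field operations have unit cost. We use four standard facts.

**(F1)** A nonzero polynomial vanishes on a set of density at most $\rho$, and vanishes identically on at most $d$ hyperplanes.

**(F2)** Let $A:F^k\to F^n$ be a uniformly random affine map, or a uniformly random injective one. If $\mathrm{dens}(S)=\sigma$, then $\mathrm{dens}(A^{-1}S)$ has mean $\sigma$ and variance at most $\sigma q^{-k}$.

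**(F3)** The Berlekamp-Welch algorithm (see [9]) recovers a univariate polynomial from values at distinct points, provided the correct values outnumber the wrong ones by more than $d$.

**(F4)** Identify $F^k$ with $\mathrm{GF}(q^k)$. Each coordinate is a trace polynomial of degree $q^{k-1}$. So the $k$-variate problem reduces to the univariate problem over $\mathrm{GF}(q^k)$ with degree $\rho q^k$ and the same agreement [21].

## 2. Motivation.

**2.1. Worst-case noise.** The Johnson argument compares two solutions. On average they agree on density at least $\delta^2$, while (F1) allows only $\rho$. We compare $j+2$ solutions. On average they all agree on density at least $\delta^{j+2}$. By Bézout's theorem, the part of their intersection that has the expected dimension accounts for density at most $\rho^{j+1}$. This is much smaller when $\delta\ge\rho^{1-\alpha}$ and $j$ is large.

The intersection must therefore have components of excess dimension. From them we extract a set of density $q^{-O(j)}$ on which a noticeable share of all solutions coincide. A random subspace of dimension $O(j)$ meets this set, and so it reveals information about whether a given solution belongs to that share. By recursion, the subspace reveals a constant fraction of the entropy of a random solution.

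**2.2. Random values.** Consider the polynomials $Q(u_1,\dots,u_k,y)$ of weighted degree at most $\Delta$, where $y$ has weight $d$. There are about $\Delta^{k+1}/d$ monomials, but on the graph of $P$ they span a space of dimension only about $\Delta^k$. If $\delta\gg\rho^{k/(k+1)}$, we can arrange that
$$\Delta^k\ll\delta q^k\qquad\text{and}\qquad\Delta^{k+1}/d\gg q^k.$$
The first inequality makes most correct points linearly dependent on a sample of the data, wherever those points lie. The second makes a random point unlikely to be dependent on it. Repeating this test with fresh samples removes almost all of the noise.

## 3. Algorithm for many variables.

Call the $m$-variate problem *solvable in time $t$* at agreement $\delta$ if a randomized algorithm, given the table of any $f:F^m\to F$, outputs $\mathcal L(f,\delta)$ in time $t$ with probability $2/3$. In that case $N_m(\delta)\le t$. Candidates can be checked exactly, so repetition makes the error of such a subroutine negligible, and we ignore it.

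**3.1. The subroutines.**

LEMMA 3.1. *Let $\delta_1<\delta_2\le1$ and $g=\delta_2-\delta_1$. Suppose that $N_m(\delta_1)\le L$ for all $m$, and let $q^k\ge210(qL/g)^2$. If the problems in $k$ and $k+1$ variables are solvable in time $t$ at agreement $\delta_1$, then the $n$-variate problem at agreement $\delta_2$ has an implicit solution in time $(n+t)q^{O(k)}$.*

*Proof.* Pick a random affine map $A:F^k\to F^n$. For $x\in F^n$, define $A_x:F^{k+1}\to F^n$ by
$$A_x(y,z)=A(y)+z(x-A(0)).$$
For each $G\in\mathcal L(f\circ A,\delta_1)$, define a function $D_G$ as follows. On input $x$, compute $\mathcal L(f\circ A_x,\delta_1)$. If exactly one member restricts to $G$ on the hyperplane $z=0$, return its value at $(0,1)$. Otherwise return $0$.

Fix $P\in\mathcal L(f,\delta_2)$. By (F2), $P\circ A$ is missing from the first list with probability at most $1/(g^2q^k)$. For uniform $x$, the map $A_x$ is uniform, so $P\circ A_x$ is missing from the second list with probability at most $1/(g^2q^{k+1})$.

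Composing $A_x$ with a random affine bijection of $F^{k+1}$ preserves its distribution. We may therefore treat $z=0$ as a random hyperplane, independent of the second list. There are at least $q^{k+1}$ hyperplanes. By (F1), some other member agrees with $P\circ A_x$ on this one with probability at most $Ld/q^{k+1}$. Hence
$$\Pr_{A,x}[D_{P\circ A}(x)\ne P(x)]\le 2L/(g^2q^k).$$
Apply Markov's inequality and a union bound over $P$. With probability at least $1-21q^2L^2/(g^2q^k)\ge0.9$, every solution $P$ differs from some $D_G$ on density at most $1/(10q^2)$.

Since $d<2(q-1)$, the values $P(x+sh+s'h')$, for $(s,s')\in F^2$, sum to zero. The machine for $G$ picks $h,h'$ uniformly and returns
$$-\sum_{(s,s')\ne(0,0)}D_G(x+sh+s'h').$$
For the right $G$, this equals $P(x)$ with probability at least $0.9$. □

LEMMA 3.2. *Fix $m\ge2$. Suppose that $\rho\le1/(1+\epsilon)$, $d/q^{m-1}\le q^{-\alpha}$ and $\delta q^{m-1}\ge q^{\alpha^2}$. If the $(m-1)$-variate problem is solvable in time $q^c$ at agreement $\delta$, then the $m$-variate problem is solvable in time $q^{O(1)}$ at agreement $(1+\theta)\delta$.*

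*Proof.* For bounded $q$ use exhaustive search, so let $q$ be large. Compute $\mathcal L(f|_H,\delta)$ for every hyperplane $H$. Pick $s=\lceil(c+1)/\alpha\rceil$ independent random hyperplanes $J_1,\dots,J_s$. For every choice of one list member on each $J_i$, do the following.

1. Label each $H$ by the unique member of its list that is consistent with the choices on all the sets $H\cap J_i$. If there is no unique such member, use the label $0$.
2. For each parallel class, take coordinates in which the class is $\{x_m=a\}_{a\in F}$. Apply (F3) to each coefficient of the labels, viewed as a function of $a$. Output the resulting polynomial if it is a solution.

Fix a solution $P$, and call $H$ *good* if $P|_H$ is in its list. By (F2), a random hyperplane is good with probability $1-O(1/(\delta q^{m-1}))=1-o(1)$. So with probability $1-o(1)$, the choice $P|_{J_1},\dots,P|_{J_s}$ is among those tried.

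Let $G\ne P|_H$ be in the list of $H$. It agrees with $P$ on $H\cap J_i$ only if $J_i$ is parallel to $H$ or contains one of at most $d$ hyperplanes of $H$. This has probability at most $(d+1)q/q^m\le2q^{-\alpha}$. So some wrong $G$ is consistent with all the $J_i$ with probability at most $q^c(2q^{-\alpha})^s=o(1)$.

Thus, with probability at least $1/2$, the right choice is tried and mislabels less than an $\epsilon/4$ fraction of the hyperplanes. Some parallel class then has fewer than $\epsilon q/4\le(q-d)/2$ wrong labels, and $P$ is output.

One run has $q^{O(1)}$ outputs, so there are only $q^{O(1)}$ solutions, and $O(\log q)$ runs find them all with high probability. □

**3.2. The reduction.**

THEOREM 3.3. *Let $F$ be any finite field and let $\delta\ge(1+\epsilon)\rho$.*

1. *Suppose that $\delta\ge\rho^{1-\alpha}$. Let $b=2$, or let $b=1$ and $\rho\le q^{-\alpha}$. If the univariate problem over $\mathrm{GF}(q^b)$ with degree $\rho q^b$ is solvable in time $q^c$ at agreement $\delta$, then for every $n$ the $n$-variate problem at agreement $(1+\epsilon)\delta$ has an implicit solution in time $n\cdot q^{O(1)}$.*
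2. *If that univariate problem is solvable in time $2^{(b\log q)^c}$ for every $b\ge1$, then the same conclusion holds with time $n\cdot2^{\mathrm{poly}\log q}$, without the assumption $\delta\ge\rho^{1-\alpha}$.*

*Proof.* Let $\delta_1=(1+\epsilon/2)\delta$ and $\delta_2=(1+\epsilon)\delta$. We may assume that $\delta_2\le1$. Note that $\delta_2-\delta_1\ge\epsilon/(2q)$ and $(1-\epsilon/8)\delta_1\ge(1+\epsilon/4)\delta$.

In Part 1, (F4) solves the $b$-variate problem. The hypotheses of Lemma 3.2 hold for all $m>b$. For $m\ge3$, use $d/q^2\le1/q$ and $\delta q^2\ge q$. For $m=2$, use $\delta q\ge d\rho^{-\alpha}\ge q^{\alpha^2}$. Iterating the lemma with a small $\theta$ solves the problem in any fixed number of variables, at agreement $(1+\epsilon/4)\delta$, in time $q^{O(1)}$. Part 2 of Theorem 4.1 now gives $N_m(\delta_1)\le q^{O(1)}$ uniformly in $m$. Apply Lemma 3.1 with a constant $k$.

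In Part 2, (F4) and Part 1 of Theorem 4.1 give $\log N_m(\delta_1)\le\mathrm{poly}\log q$ uniformly in $m$. Apply Lemma 3.1 with $k=\mathrm{poly}\log q$, using (F4) for the subroutines. □

## 4. Counting: Worst Case.

THEOREM 4.1. *Let $F$ be any finite field, let $(1+\epsilon)\rho\le\delta\le1$, and put $\ell=\ln(2/\rho)$. Then for every $n$,*
$$N_n(\delta)\le\big(2N_k((1-\theta)\delta)\big)^C,$$
*where we may take*

1. *$k=O(\ell)$ and $C=O(\ell^3)$ in general;*
2. *$k=O(1)$ and $C=O(1)$ if $\delta\ge\rho^{1-\alpha}$.*

When $\rho$ is bounded below, Part 2 follows from Part 1. So in Part 2 we assume that $\rho$ is smaller than a suitable constant.

**4.1. Common zeros of many polynomials.** Varieties are taken over the algebraic closure of $F$. We use three known facts.

**(G1)** An irreducible variety of codimension $r$ and degree $D$ contains at most $Dq^{n-r}$ points of $F^n$. (Slice along a nonconstant coordinate, and use Bézout's theorem and induction.)

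**(G2)** The irreducible components $Z$ of a variety defined by polynomials of degree at most $d$ satisfy $\sum_Z\deg(Z)\,d^{-\operatorname{codim}Z}\le1$. (By Bézout's theorem, adding an equation does not increase the sum; see [8, Section 12.3].)

**(G3)** Let $\mathsf H,\mathsf L$ be nef divisor classes on an irreducible projective variety of dimension $n$, in any characteristic. Then the numbers $e_r=\mathsf H^r\mathsf L^{n-r}$ satisfy $e_r^2\ge e_{r-1}e_{r+1}$. These are the Khovanskii-Teissier inequalities [19, Section 1.6].

Call a common zero $x$ of $j+1$ polynomials *proper* if every component of their zero set through $x$ has codimension $j+1$. The next lemma says that a large common zero set leaves little room for proper zeros. Its proof uses the intersection procedure of Stückrad and Vogel [23].

LEMMA 4.2. *Let $j\ge1$. Let the common zeros of $G_0,\dots,G_j$ have density $\gamma$ in $F^n$, and let the proper ones have density $a>0$. Then $a\le\rho^{j+1}$, and*
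$$\gamma+(1-\gamma)a^{1/j}\le\rho+\rho^{j+1}.$$

*Proof.* Since $a>0$, we have $n\ge j+1$. Homogenize the $G_i$ to degree $d$, and let $V\subset\mathbb P^n$ be their zero set. Let $\Gamma\subset\mathbb P^n\times\mathbb P^j$ be the closure of the graph of $(G_0:\dots:G_j)$. Let $\mathsf L$ and $\mathsf H$ be the pullbacks to $\Gamma$ of the hyperplane classes of the first and second factors, and put $e_r=\mathsf H^r\mathsf L^{n-r}$.

Choose $j+1$ general hyperplanes of $\mathbb P^j$. They correspond to linear combinations $G'_1,\dots,G'_{j+1}$ of the $G_i$. Cut $\Gamma$ by the first $r$ of them, and push the resulting cycle forward to a cycle $Y_r$ on $\mathbb P^n$. The linear system on $\Gamma$ has no base points, so each cut lowers both the dimension of the cycle and that of its part over $V$. Thus $Y_r$ is effective, has codimension $r$ and degree $e_r$, and has no component inside $V$. Also $Y_0=\mathbb P^n$ and $Y_{j+1}=0$.

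Outside $V$, the cycle $Y_r$ is the intersection of $Y_{r-1}$ with $G'_r=0$. Therefore
$$Y_{r-1}\cdot\mathrm{div}(G'_r)=Y_r+Z_r,$$
where $Z_r$ is an effective cycle supported in $V$, of codimension $r$ and degree $de_{r-1}-e_r$. A point of $V$ that lies on $Y_{r-1}$ lies on $Y_r$ or on $Z_r$. Hence $Z_1,\dots,Z_{j+1}$ cover $V$. Put $u_r=e_r/q^r$. By (G1),
$$\gamma\le\sum_{r=1}^{j+1}(\rho u_{r-1}-u_r)=\rho-(1-\rho)\sum_{r=1}^ju_r.\tag{4.1}$$

A proper zero lies on no $Z_r$ with $r\le j$, so it lies on $Z_{j+1}$. This gives $a\le\rho u_j$. Since $u_r\le\rho u_{r-1}$ and $u_0=1$, it follows that $a\le\rho^{j+1}$ and that $u_0,\dots,u_j$ are positive.

Put $t=a^{1/j}$. By (G3), $u_r\ge u_j^{r/j}\ge t^r$ for $r\le j$. Substituting in (4.1) and multiplying by $1-t$, we get
$$\gamma(1-t)\le\rho-t+(1-\rho)t^{j+1}.$$
Finally, $t^{j+1}\le a\le\rho^{j+1}$. □

**4.2. Splitting a set of solutions.** Fix $f$ and a set $\mathcal M\subseteq\mathcal L(f,\delta)$ with at least two members. Let $\mu(x)$ be the fraction of $P\in\mathcal M$ with $P(x)=f(x)$.

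LEMMA 4.3. *There is a set $S\subseteq F^n$ of density at least $q^{-K}$ with the following property. The fraction $\pi$ of members of $\mathcal M$ that equal $f$ throughout $S$ is positive, and*
$$\ln(e/\pi)\le C_0\ln(1/\mu(x))\qquad\text{for all }x\in S.$$
*Here $K=O(\ell)$ and $C_0=O(\ell^3)$ in Part 1, and both are $O(1)$ in Part 2.*

We first find a region where the agreement is too large to come from proper zeros.

CLAIM 4.4. *There are an integer $j$, a subset $\mathcal M'$ containing at least half of $\mathcal M$, a set $X$ of density $\xi\ge\epsilon\rho/4$, and a number $\nu\in[\epsilon\rho/2,1]$, such that:*

(a) *At each $x\in X$, at least a $\nu$ fraction of $\mathcal M'$ agrees with $f$.*

(b) *For all $P_0,\dots,P_{j+1}\in\mathcal M'$, the proper zeros of $P_1-P_0,\dots,P_{j+1}-P_0$ have density at most $\xi\nu^{j+2}/2$.*

(c) *In Part 1, $j=O(\ell)$ and $\mu\le1-\Omega(1/\ell)$ on $X$. In Part 2, $j=O(1)$ and $\mu\le\min\{3/4,2\nu\}$ on $X$.*

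*Proof.* For $\eta\le1/4$, let $B_\eta=\{x:\mu(x)>1-\eta\}$. At a point of $B_\eta$, two random distinct members of $\mathcal M$ agree with probability at least $1-2\eta$. By (F1),
$$\mathrm{dens}(B_\eta)\le\rho/(1-2\eta)\le(1+4\eta)\rho.\tag{4.2}$$

*Part 1.* Put $g=\epsilon\rho$. Choose $j=O(\ell)$ such that $(g^3/32)^{1/j}\ge1-\epsilon/16$ and $\rho^j<\epsilon/2$. This is possible because $\rho\le1/(1+\epsilon)$. Let $\eta=\epsilon/(32(j+2))$ and $\gamma=\mathrm{dens}(B_\eta)$. By (4.2), $\gamma\le\rho+g/4$.

Let $\mathcal M'$ consist of the members that differ from $f$ on at most a $2\eta$ fraction of $B_\eta$. By Markov's inequality, it contains at least half of $\mathcal M$. Define $\nu$ by
$$\gamma+(1-\gamma)\nu=\rho+3g/4,$$
so that $g/2\le\nu<1$. Let $X$ be the set of points outside $B_\eta$ that satisfy (a). Averaging the agreement over $\mathcal M'$ gives $\rho+g\le\gamma+\xi+(1-\gamma)\nu$. Hence $\xi\ge g/4$. Condition (c) holds by the choice of $\eta$.

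Suppose that some tuple violates (b). Its density $a$ of proper zeros satisfies
$$a^{1/j}\ge\nu(\xi\nu^2/2)^{1/j}\ge(1-\epsilon/16)\nu.$$
Its common zeros have density at least $(1-2\eta(j+2))\gamma=(1-\epsilon/16)\gamma$. The expression $\gamma+(1-\gamma)t$ increases in both variables, so Lemma 4.2 gives
$$\rho+\rho^{j+1}\ge(1-\epsilon/16)(\rho+3g/4)\ge\rho+5g/8.$$
This contradicts $\rho^j<\epsilon/2$.

*Part 2.* We may take $\delta=\rho^{1-\alpha}$. Let $\Lambda=\log_2(8/\delta)$. Since $\rho$ is small, we have $\delta/4\ge\rho^{1-\alpha/2}\ge2\rho$ and $\delta/(4\Lambda)\ge\rho$. Let $\mathcal M'=\mathcal M$.

The mean of $\mu$ is at least $\delta$. By (4.2), $B_{1/4}$ contributes at most $\delta/4$ to it, and so do the points with $\mu<\delta/4$. Divide the other points into at most $\Lambda$ classes $\{\nu\le\mu<2\nu\}$, where $\nu=2^i\delta/4$. One class $X$ contributes at least $\delta/(2\Lambda)$, so its density $\xi$ is at least $\rho$. With $j=\lceil6/\alpha\rceil$,
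$$\xi\nu^{j+2}/2\ge\rho^{2+(1-\alpha/2)(j+2)}\ge\rho^{j+1}.$$
Now (b) follows from the first assertion of Lemma 4.2. □

*Proof of Lemma 4.3.* Choose $x\in F^n$ and $P_0,\dots,P_{j+1}\in\mathcal M'$ independently and uniformly. By (a) and (b), the following has probability at least $\xi\nu^{j+2}/2$: the point $x$ lies in $X$, all the $P_i$ equal $f$ at $x$, and $x$ is not a proper zero of the differences.

Let $V_i$ be the variety $P_0=\dots=P_i$, so that $V_0$ is the whole space. In the event just described, there is an $i\le j$ such that $P_{i+1}-P_0$ vanishes identically on a component of $V_i$ through $x$. Otherwise each equation would raise the codimension at $x$ by exactly one, and $x$ would be proper.

Put $\lambda=\nu^{j+2}/(4(j+1))$. By averaging, we can fix $i$ and $P_0,\dots,P_i$ so that
$$\sum_Z\sigma_Z\pi_Z\ge2\lambda\xi.\tag{4.3}$$
Here $Z$ runs over the components of $V_i$. The number $\sigma_Z$ is the density of
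$$S_Z=\{x\in X\cap Z:P_0(x)=f(x)\},$$
and $\pi_Z$ is the fraction of $\mathcal M'$ that equals $P_0$ on $Z$.

By (G2), there are at most $d^j$ components. If $V_i$ is the whole space, then $\sum\sigma_Z\le\xi$. Otherwise, (G1) and (G2) give $\sum\sigma_Z\le\rho$. In both cases $\sum\sigma_Z\le4\xi/\epsilon$. So the terms with $\pi_Z<\epsilon\lambda/4$ contribute at most $\lambda\xi$ to (4.3). Hence some $Z$ has
$$\pi_Z\ge\epsilon\lambda/4\qquad\text{and}\qquad\sigma_Z\ge\lambda\xi/d^j\ge q^{-O(j)}.$$

Take $S=S_Z$. Then $\pi\ge\epsilon\lambda/8$, so $\ln(e/\pi)=O(j\ln(2/\nu))$. In Part 1 this is $O(\ell^2)$, while $\ln(1/\mu(x))=\Omega(1/\ell)$ on $S$. In Part 2, (c) gives $\ln(2/\nu)\le\ln(4/\mu(x))=O(\ln(1/\mu(x)))$. □

**4.3. Proof of Theorem 4.1.** Let $k\ge K+1$, and let $A:F^k\to F^n$ be a random affine map. For nonempty $\mathcal M\subseteq\mathcal L=\mathcal L(f,\delta)$, define
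$$\Psi(\mathcal M)=\mathbf E_A\,\mathrm{Ent}(P\circ A).$$
Here $\mathrm{Ent}$ is the entropy, in natural units, over a uniform $P\in\mathcal M$ with $A$ fixed. We show by induction on $|\mathcal M|$ that
$$\Psi(\mathcal M)\ge\frac{\ln|\mathcal M|}{2C_0}.\tag{4.4}$$

For a single polynomial this is trivial. Otherwise, take $S$ and $\pi$ from Lemma 4.3. Let $\mathcal M_1$ consist of the members that equal $f$ on $S$, let $\mathcal M_0$ consist of the rest, and let $\chi$ indicate whether $P\in\mathcal M_1$. The lemma forces $\mu<1$ on $S$, so $0<\pi<1$. The chain rule gives
$$\Psi(\mathcal M)=\pi\Psi(\mathcal M_1)+(1-\pi)\Psi(\mathcal M_0)+\mathbf E_A\,I(\chi;P\circ A),$$
$$\ln|\mathcal M|=\pi\ln|\mathcal M_1|+(1-\pi)\ln|\mathcal M_0|+\mathrm{Ent}(\chi).$$

By (F2), the image of $A$ contains a point $x\in S$ with probability at least $1/2$. In that case, $P\circ A$ determines whether $P(x)=f(x)$. This event has probability $\mu(x)$, and it has probability $1$ given $\chi=1$. So the law of $P\circ A$ given $\chi=1$ has divergence at least $\ln(1/\mu(x))$ from the unconditional law. Mutual information is the average over $\chi$ of such divergences, and therefore
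$$I(\chi;P\circ A)\ge\pi\ln\frac1{\mu(x)}\ge\frac{\pi\ln(e/\pi)}{C_0}\ge\frac{\mathrm{Ent}(\chi)}{C_0}.$$
This proves (4.4).

For an upper bound, let $\beta_A$ be the fraction of $P\in\mathcal L$ with $P\circ A\notin\mathcal L(f\circ A,(1-\theta)\delta)$. Then
$$\mathrm{Ent}(P\circ A)\le\ln2+\ln N_k((1-\theta)\delta)+\beta_A\ln|\mathcal L|.$$
By (F2) and $\delta\ge1/q$, we have $\mathbf E\beta_A\le q^{2-k}/\theta^2$. This is at most $1/(4C_0)$ for a suitable $k=O(K+\log(2C_0))$. Comparing with (4.4) gives the theorem, with $C=4C_0$. □

## 5. Reconstruction: A Random Case.

An adversary chooses a polynomial $P$, a partition $F^n=D\cup E\cup R$, and the values of $f$ on $E$. On $D$ we set $f=P$. The values on $R$ are then drawn independently and uniformly. The algorithm is not told the partition. The model of [10, Section 5] is the case $E=\emptyset$.

THEOREM 5.1. *For all $\alpha,\epsilon\in(0,1)$ there is a constant $C$ such that the following holds over every finite field. Suppose that*
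$$\mathrm{dens}(D)\ge\delta,\qquad\rho+\mathrm{dens}(E)\le(1-\epsilon)\,\mathrm{dens}(D),\qquad\delta q\ge C\log^2(2/\delta).$$
*There are an integer $k$ and, for $n\ge k$, an oracle algorithm running in time $n\cdot q^{O(k)}$, both depending only on the numerical parameters. With probability $0.99$ over the values on $R$, the algorithm returns $P(x)$ with probability $3/4$ for every $x$. We may take*

1. *$k=O(\log^5(2/\delta))$ in general;*
2. *$k=O(1)$ if $\delta\ge\rho^{1-\alpha}$.*

In Part 2 we have $\delta q\ge q^\alpha$, so the third hypothesis holds for all large $q$.

Since $\mathrm{dens}(D)>\rho$, we may assume that $\delta\ge\rho$. Set
$$\zeta=\frac{\epsilon^2}{10^6},\qquad T=\Big\lceil\log_2\frac1{\zeta\delta}\Big\rceil,\qquad\tau=\frac{\zeta^2\delta}{T^2},\qquad w=1+\frac2\zeta.$$

**5.1. Closures.** Let $W$ be the space of functions on $F^k\times F$ spanned by the monomials $u^ay^b$ with $|a|+db\le\Delta$. The *rank* of $S\subseteq F^{k+1}$ is $\dim W|_S$. Its *closure* $\mathrm{cl}(S)$ is the common zero set of the members of $W$ that vanish on $S$. The next lemma is a weighted version of a bound of Nie and Wang [20].

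LEMMA 5.2. *For every $S$, $\ \mathrm{dens}(\mathrm{cl}(S))\le\mathrm{rank}(S)/\dim W$.*

*Proof.* Take a set of $\dim W$ points whose evaluation functionals are independent. The space $W$ is invariant under translation, so every translate of this set is also independent. Each translate therefore has at most $\mathrm{rank}(S)$ points in $\mathrm{cl}(S)$. Average over the translates. □

LEMMA 5.3. *For $k$ as in Theorem 5.1, there is a $\Delta$ such that $\dim W\ge wq^k$, and the graph of every degree $d$ polynomial has rank at most $\tau q^k$.*

*Proof.* Let $\Phi(s)=\Pr[|a|\le s]$ for a uniform $a\in\{0,\dots,q-1\}^k$. On a graph, the members of $W$ become polynomials in $u$ of degree at most $\Delta$. So it suffices to have
$$\Phi(\Delta)\le\tau\qquad\text{and}\qquad\sum_{b=0}^{q-1}\Phi(\Delta-bd)\ge w.\tag{5.1}$$

*Part 1.* Let $\Delta$ be the largest integer with $\Phi(\Delta)\le\tau$, and let $B=\lceil2w/\tau\rceil$. The third hypothesis of the theorem gives $B\le q$. Put $\Lambda=\lceil B\rho\rceil=O(T^2)$, and let $k$ be a large constant times $\Lambda^2\ln(1/\tau)$. It is enough to prove that $\Phi(\Delta+1-\Lambda q)\ge\tau/2$, since then each of the first $B$ terms in (5.1) is at least $\tau/2$.

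Let $h=\lfloor q/2\rfloor\ge q/3$. Condition on the set of indices with $a_i<2h$, which has some size $k'$, and on the residues of these $a_i$ modulo $h$. Then $|a|$ is a constant plus $hZ$, where $Z$ is binomial with parameters $(k',1/2)$. By Hoeffding's inequality, except with probability $\tau/3$, we have
$$k'\ge k/2\qquad\text{and}\qquad Z\ge k'/2-\sqrt{k\ln(1/\tau)}.$$
For such a value $z$ of $Z$, multiplying ratios of consecutive binomial coefficients gives
$$\frac{\Pr[Z=z-3\Lambda]}{\Pr[Z=z]}\ge1-O\Big(\Lambda\sqrt{\ln(1/\tau)/k}+\Lambda^2/k\Big)\ge\frac34.$$
Lowering $Z$ by $3\Lambda$ lowers $|a|$ by at least $\Lambda q$. Hence
$$\Phi(\Delta+1-\Lambda q)\ge\tfrac34\big(\Phi(\Delta+1)-\tau/3\big)\ge\tau/2.$$

*Part 2.* If $\rho$ is bounded below, Part 1 already gives $k=O(1)$. So let $\rho$ be small, which ensures that $\tau\ge\tau':=\rho^{1-\alpha/2}$. Take $k=\lceil4/\alpha\rceil$ and $\Delta=\lfloor\tau'^{1/k}q/2\rfloor$. Note that $\tau'^{1/k}q\ge\sqrt q\ge2$. Then $\Phi(\Delta)\le((\Delta+1)/q)^k\le\tau'$.

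For $b\le\Delta/(2d)$, we have $\Phi(\Delta-bd)\ge(\Delta/2q)^k/k!$. The sum in (5.1) is therefore at least
$$\frac{\tau'^{\,1+1/k}}{8^{k+1}k!\,\rho}\ge\frac{\rho^{-\alpha/4}}{8^{k+1}k!}\ge w.\qquad\square$$

**5.2. Removing the noise.** The main subroutine appears in Figure 5.1. Closures are computed by Gaussian elimination, in time $q^{O(k)}$.

> **Filter**$(g)$, for $g:F^k\to F$. Write $\hat u=(u,g(u))$.
>
> 1. Independently for each $u\in F^k$: with probability $\zeta$, put $u$ into a uniformly chosen one of $T$ batches.
> 2. Set $C_0=F^{k+1}$.
> 3. For $i=1,\dots,T$, set $C_i=\mathrm{cl}\{\hat u:\ u\text{ is in batch }i\text{ and }\hat u\in C_{i-1}\}$.
> 4. Return $U=\{u:\ u\text{ is in no batch and }\hat u\in C_T\}$.

FIG. 5.1. *Filter*

Write $\delta_*=\mathrm{dens}(D)$ and $\beta=\mathrm{dens}(E)\le\delta_*$.

LEMMA 5.4. *Let $A:F^k\to F^n$ be a random injective affine map, and let $U=\mathrm{Filter}(f\circ A)$. Over the choice of $A$, the noise and the batches, each of $A^{-1}D\setminus U$ and $A^{-1}R\cap U$ has expected density at most $2\zeta\delta_*$.*

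*Proof.* For the correct points we use the sampling argument of Karger, Klein and Tarjan [17]. Fix $A$, $f$ and the batches before the $i$th. Scan, in a fixed order, the points $u\in A^{-1}D$ that are in no earlier batch and have $\hat u\in C_{i-1}$. Call $u$ *new* if $\hat u$ is outside the closure of the previously scanned points that went into batch $i$.

Each new point goes into batch $i$ with probability at least $\zeta/T$, and when it does, the rank increases. All scanned points lie on the graph of $P\circ A$, so this happens at most $\tau q^k$ times. The expected number of new points is thus at most $\tau q^kT/\zeta$. A scanned point that is not new has $\hat u\in C_i$.

Summing over $i$, and adding the points used up in batches, the expected density lost is at most $\tau T^2/\zeta+\zeta\delta_*\le2\zeta\delta_*$.

For the noise, let $c_i=\mathbf E\,\mathrm{dens}(C_i)$. Given $A$ and the batches, $C_{i-1}$ depends only on the values in earlier batches. Since $A$ is injective, the noise values in batch $i$ are uniform and independent of $C_{i-1}$. So the expected number of noise points of batch $i$ that land in $C_{i-1}$ is at most $c_{i-1}q^k$.

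The set that generates $C_i$ therefore has expected rank at most $(\tau+\beta+c_{i-1})q^k$. By Lemmas 5.2 and 5.3, $c_i\le(\tau+\beta+c_{i-1})/w$. Hence
$$c_T\le\frac{\tau+\beta}{w-1}+2^{-T}\le2\zeta\delta_*.$$
The noise values outside all batches are independent of $C_T$, so $A^{-1}R\cap U$ has expected density at most $c_T$. □

**5.3. Proof of Theorem 5.1.** Define a procedure $\mathrm{Guess}(x)$ as follows.

1. Pick a uniform point $u_0\in F^k$ and a uniform line through it.
2. Pick a uniform injective affine map $A$ with $A(u_0)=x$, and compute $U=\mathrm{Filter}(f\circ A)$.
3. Apply (F3) to the values of $f\circ A$ at the points of the line that lie in $U$. Return the value of the resulting polynomial at $u_0$.

Let $x$ be uniform. Then $A$ is uniform, and the line is independent of $A$ and $U$. Put $s=\epsilon\delta_*q/8$.

By (F2), except with probability $128/(\epsilon^2\delta q)$, the line has at least $\delta_*q-s$ points of $A^{-1}D$ and at most $\beta q+s$ points of $A^{-1}E$. By Lemma 5.4 and Markov's inequality, except with probability $32\zeta/\epsilon$, it has at most $s$ points in each of $A^{-1}D\setminus U$ and $A^{-1}R\cap U$.

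When all of this holds, the correct values in step 3 outnumber the wrong ones by at least $(\delta_*-\beta)q-4s>d$. So, for large $C$, Guess errs with probability at most $\epsilon/1600$ over the noise, $x$ and its coins. By Markov's inequality, with probability $0.99$ over the noise, its error over $x$ and the coins is at most $\epsilon/16$.

Finally we self-correct, as in [9]. Given any $x$, pick a uniform $h\in F^n$ and run $\mathrm{Guess}(x+th)$ for all $t\ne0$. With probability $3/4$, fewer than $\epsilon q/4$ of the answers are wrong. Since $\rho\le1-\epsilon$ and $q\ge C$, we have $\epsilon q/4\le(q-1-d)/2$. So (F3) recovers the polynomial $t\mapsto P(x+th)$, and with it $P(x)$. □

## 6. An application to prime fields.

We return to worst-case noise, and use Theorem 3.3 to pass the Johnson bound when the agreement is polynomially small.

THEOREM 6.1. *Let $\alpha,\epsilon\in(0,1/4]$. For all sufficiently large primes $q$, all $d\le q^{1-\alpha}$ and all $n$, the $n$-variate problem at agreement $\epsilon\sqrt{d/q}$ has an implicit solution in time $n\cdot q^{O(1)}$.*

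We need a theorem of Kopparty [18, Theorem 4.3], in the form given in [6, Theorem 2.1]. Let $q$ be prime, let $r\le d<q$, and let $P^{(i)}$ denote the $i$th Hasse derivative. Let $Q(X,Y_0,\dots,Y_r)$ be nonzero, with degree less than $q$ in each $Y_i$ and with $(1,d,d-1,\dots,d-r)$-weighted degree less than $q^2$. Then all $P$ of degree at most $d$ with $Q(X,P,P^{(1)},\dots,P^{(r)})=0$ can be found in time $q^{O(r+1)}$.

*Proof.* Put $\delta=\epsilon\sqrt\rho/2$. For large $q$, Part 1 of Theorem 3.3 applies with $b=1$. So it suffices to solve the univariate problem at agreement $\delta$. We use the interpolation of [6], with a count suited to vanishing $\rho$.

Let $m=\lceil100/\epsilon^2\rceil$ and $r=m-1$. If $d<r$, use exhaustive search. Otherwise, let $Q$ range over the span of the monomials $X^eY_0^{b_0}\cdots Y_r^{b_r}$ with
$$b_1+\dots+b_r\le rm\qquad\text{and}\qquad e+d(b_0+\dots+b_r)<m\delta q.$$
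Put $M=\binom{rm+r}{r}$. For large $q$ we have $drm\le m\delta q/2$. The number of monomials is then at least $M(m\delta q/2)^2/(2d)>3mqM$.

For each $a\in F$, require that
$$Q\Big(a+u,\ f(a)-\sum_{i=1}^r(-u)^iY_i,\ Y_1,\dots,Y_r\Big)\equiv0\pmod{u^m}.$$
Modulo $u^m$, the left side has degree at most $rm+m$ in $Y_1,\dots,Y_r$. So each $a$ imposes at most $m(1+1/r)^rM<3mM$ linear conditions, and Gaussian elimination finds a nonzero $Q$.

Taylor expansion gives $P(a)=\sum_i(-u)^iP^{(i)}(a+u)$. Therefore $Q(X,P,\dots,P^{(r)})$ vanishes to order $m$ at every $a$ with $P(a)=f(a)$. Its degree is less than $m\delta q$, so it is zero for every solution $P$.

For large $q$, the degree of $Q$ in each $Y_i$ is at most $m\sqrt q<q$, and its weighted degree is less than $q^2$. Kopparty's algorithm now lists all the solutions. □

## REFERENCES

[1] O. Alrabiah, R. Goyal and V. Guruswami. Combinatorial limitations of list-decoding Reed-Solomon codes. arXiv:2611.07607, 2026.

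[2] S. Arora and M. Sudan. Improved low-degree testing and its applications. *Combinatorica*, 23, 2003.

[3] E. Ben-Sasson, S. Kopparty and J. Radhakrishnan. Subspace polynomials and limits to list decoding of Reed-Solomon codes. *IEEE Trans. Inform. Theory*, 56, 2010.

[4] A. Bhowmick and S. Lovett. List decoding Reed-Muller codes over small fields. arXiv:1407.3433, 2014. See also arXiv:1506.02047 for large fields.

[5] J. Brakensiek, Y. Chen, M. Dhar and Z. Zhang. Unique decoding of Reed-Solomon and related codes for semi-adversarial errors. arXiv:2504.10399, 2025.

[6] J. Brakensiek, Y. Chen, A. Putterman, Z. Zhang and K. Z. Zheng. Algorithmic list decoding of Reed-Solomon codes up to capacity. arXiv:2609.08005, 2026.

[7] D. Coppersmith and M. Sudan. Reconstructing curves in three (and higher) dimensional space from noisy data. *STOC*, 2003.

[8] W. Fulton. *Intersection Theory*. Second edition, Springer, 1998.

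[9] P. Gemmell and M. Sudan. Highly resilient correctors for polynomials. *Inform. Process. Lett.*, 43, 1992.

[10] O. Goldreich, R. Rubinfeld and M. Sudan. Learning polynomials with queries: the highly noisy case. *SIAM J. Discrete Math.*, 13, 2000.

[11] P. Gopalan, V. Guruswami and P. Raghavendra. List decoding tensor products and interleaved codes. *SIAM J. Comput.*, 40, 2011.

[12] P. Gopalan, A. Klivans and D. Zuckerman. List-decoding Reed-Muller codes over small fields. *STOC*, 2008.

[13] A. Guo and S. Kopparty. List-decoding algorithms for lifted codes. arXiv:1412.0305, 2014.

[14] V. Guruswami and M. Sudan. Improved decoding of Reed-Solomon and algebraic-geometry codes. *IEEE Trans. Inform. Theory*, 45, 1999.

[15] P. Harsha, M. Kumar and R. Saptharishi. Reed-Solomon codes at capacity: algorithmic list-decoding and proximity gaps. arXiv:2610.08610, 2026.

[16] F. G. Jeronimo. Algorithmic list decoding at capacity and optimal proximity gaps for Reed-Solomon codes. arXiv:2609.05870, 2026.

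[17] D. Karger, P. Klein and R. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. *J. ACM*, 42, 1995.

[18] S. Kopparty. List-decoding multiplicity codes. *Theory of Computing*, 11, 2015.

[19] R. Lazarsfeld. *Positivity in Algebraic Geometry I*. Springer, 2004.

[20] Z. Nie and A. Y. Wang. Hilbert functions and the finite degree Zariski closure in finite field combinatorial geometry. *J. Combin. Theory Ser. A*, 134, 2015.

[21] R. Pellikaan and X.-W. Wu. List decoding of $q$-ary Reed-Muller codes. *IEEE Trans. Inform. Theory*, 50, 2004.

[22] R. Saptharishi, A. Shpilka and B. L. Volk. Efficiently decoding Reed-Muller codes from random errors. arXiv:1503.09092, 2015.

[23] J. Stückrad and W. Vogel. An algebraic approach to the intersection theory. *Queen's Papers in Pure and Appl. Math.*, 61, 1982.

[24] M. Sudan. Decoding of Reed Solomon codes beyond the error-correction bound. *J. Complexity*, 13, 1997.

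[25] M. Sudan, L. Trevisan and S. Vadhan. Pseudorandom generators without the XOR lemma. *J. Comput. System Sci.*, 62, 2001.

[26] H. Wasserman. Reconstructing randomly sampled multivariate polynomials from highly noisy data. *SODA*, 1998.
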